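\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\inv}{\widehat\pi_{\lambda,h}}
\newcommand{\hess}{\nabla^2U_\lambda}
\newcommand{\en}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

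\title{A Short Proof of Linear Accuracy Bounds for\\
Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the near-linear accuracy theorem of Xin and Zhang for the Moreau--Yosida unadjusted Langevin algorithm (MYULA). The algorithm samples from $\pi\propto e^{-f-g}$, with $f$ smooth and $m$-strongly convex and $g$ convex and $G$-Lipschitz. The proof also strengthens the theorem. With $R^2\asymp G^2+\sup\tr\nabla^2f$, the invariant law at step size $h$ lies within $ChR^2$ of the Moreau-smoothed target in the metric $\sqrt m\,W_2$. This bound has no logarithmic factor and holds under a weaker step-size condition. It follows that $\widetilde O(R^2/(m\varepsilon))$ iterations give accuracy $\varepsilon$. We represent one step as a Girsanov reweighting of the stationary diffusion and solve the stationarity equation by a contraction in $L^2$. No R\'enyi estimate and no regularity of the invariant density is needed.
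\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:introduction}

Consider the problem of drawing a sample from
\[
 \pi(\mathrm dx)\propto e^{-f(x)-g(x)}\dd x,\qquad x\in\R^d,
\]
when $f$ is $m$-strongly convex and $L_f$-smooth, while $g$ is only convex and $G$-Lipschitz. MYULA, due to \citet{DMP2018}, is the Euler scheme for the Langevin diffusion of $\pi_\lambda\propto e^{-f-g_\lambda}$, where $g_\lambda$ is the Moreau envelope of $g$:
\begin{equation}\label{eq:MYULA}
 \widehat X_{k+1}=\widehat X_k-h\nabla(f+g_\lambda)(\widehat X_k)+\sqrt{2h}\,\xi_{k+1},
 \qquad \xi_{k+1}\stackrel{\mathrm{i.i.d.}}\sim N(0,I_d).
\end{equation}
For accuracy $\varepsilon$ one takes $\lambda$ of order $\varepsilon$, and the curvature of $g_\lambda$ can then be of order $1/\varepsilon$. To obtain a complexity near $1/\varepsilon$, one needs a first-order bound on the bias of the invariant law $\inv$ whose coefficient is insensitive to this curvature.

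\subsection{Contribution}

Put
\begin{equation}\label{eq:R}
 \tau_f:=\sup_x\tr\nabla^2f(x),\qquad
 R:=\frac{G+\sqrt{G^2+4\tau_f}}2,\qquad
 \ell:=1+\log\frac{R^2}m .
\end{equation}
With $\ell_{h,\lambda}:=1+\log(e+(mh)^{-1}+(L_f+\lambda^{-1})/m)$, \citet[Theorem~3.4]{NearLinear} proved that
\begin{equation}\label{eq:XZ}
 h\ell_{h,\lambda}^2\Bigl[\frac{L_f\tau_f}m+\frac{L_fR}{\sqrt m}+\frac{GR}{m\lambda}+R^2+\frac1\lambda\Bigr]\le c
 \quad\Longrightarrow\quad
 \sqrt m\,W_2(\inv,\pi_\lambda)\le ChR^2\ell_{h,\lambda}^2,
\end{equation}
and deduced an $\widetilde O(\varepsilon^{-1})$ iteration bound. We prove, by a much shorter argument, that
\[
 h\bigl(\ell R^2+\lambda^{-1}\bigr)\le c
 \quad\Longrightarrow\quad
 \sqrt m\,W_2(\inv,\pi_\lambda)\le ChR^2 .
\]
This gives $\widetilde O(R^2/(m\varepsilon))$ iterations for the original target, and it implies both main theorems of \citep{NearLinear} as they are stated there (Remark~\ref{rem:comparison}).

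\paragraph{Proof strategy.}
The small parameter is $\eta=R\sqrt h$. Let $(X_t)$ be the stationary Langevin diffusion of $\pi_\lambda$. Up to a negligible truncation, freezing its drift on $[0,h]$ amounts to inserting a Girsanov weight $Z$. A density $u$ relative to $\pi_\lambda$ is invariant for the reweighted step exactly when
\[
 \int u\phi\dd\pi_\lambda=\E\,\Xi_\phi+\E\bigl[(u(X_0)Z-1)\,\Xi_\phi\bigr]
 \qquad\text{for all centered }\phi\in L^2(\pi_\lambda).
\]
Here $\Xi_\phi$ is an explicit functional of the diffusion that does not involve $u$. Its $L^2$ norm is $O(\eta^{1/2})$, so the equation can be solved by contraction, and the solution satisfies $u(X_0)Z-1=O(\eta^{3/2})$ in $L^2$. We then use the equation a second time. Its last term is $O(\eta^{3/2}\cdot\eta^{1/2})$ by Cauchy--Schwarz. For $\phi\in H^1$, an integration by parts shows that $\E\,\Xi_\phi$ is $O(\eta^2)$ as well. Since $\eta^2=hR^2$, this is the required bound.

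The proof in \citep{NearLinear} estimates fluxes built from the unknown invariant density. It requires R\'enyi bounds of logarithmic order, a separate proof of their finiteness, weighted $L^p$ bounds for heat and pushforward operators, and a heat expansion for the gradient of that density. None of these is used here. Our three analytic lemmas concern only $\pi_\lambda$ and its diffusion, and they are proved in Section~\ref{sec:estimates}.

\subsection{Related Work}

\paragraph{Bias bounds for MYULA.}
The closest work is \citep{NearLinear}. We keep two of its ideas: bounding $W_2$ by a negative Sobolev norm, and measuring a Poisson solution in the Bochner energy, where the Hessian remains as a weight. Earlier, the same authors developed the use of averaged curvature and proved the Moreau bias bound \citep{ActiveTrace}, and then obtained a bias of order $\widetilde O(h^{3/4})$ by a corrected coupling \citep{Corrector}. Lemma~\ref{lem:trace} below is a weighted form of \citep[Lemma~7.1]{Corrector}. The passage from bias to complexity follows these papers.

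\paragraph{Poisson equations for Langevin schemes.}
Poisson equations are an established tool for stationary errors \citep{MST}. \citet{PW} solve a discrete Poisson equation by spectral calculus, as we do, and obtain the bias bound $6hL\sqrt d$ for $L$-smooth potentials. Their bound can be smaller than ours for a smooth target, but for MYULA it grows like $1/\lambda$. \citet{CCLZ} analyze midpoint methods for smooth targets through nearly invariant reference laws and negative Sobolev estimates.

\paragraph{Other ingredients.}
Girsanov's theorem was applied to Langevin Monte Carlo by \citet{DT}. Perturbations of reversible kernels in $L^2$ are studied by \citet{NR}, who measure the perturbation in operator norm; we measure it relative to the discrete generator. The time reversal in Lemma~\ref{lem:tail} is due to \citet{LZ}. Using an error equation twice, to gain order in a weaker norm, is modeled on the Aubin--Nitsche argument for finite elements \citep[Section~3.2]{Ciarlet}.

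\section{Preliminaries}\label{sec:preliminaries}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $W_2$ for the quadratic Wasserstein distance on the space $\mathcal P_2$ of laws with finite second moment. The symbols $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L^2=L^2(\pi_\lambda)$ for functions and to $L^2(\Pp)$ for random variables, and $\norm\cdot_p$ is the $L^p(\Pp)$ norm. The mean-zero subspace of $L^2$ is $L^2_0$, and $H^1$ consists of the functions, or vector fields, $v$ with $v,\nabla v\in L^2$. Operators act on vector fields componentwise. The letters $c,C$ stand for positive universal constants, and $\widetilde O$ hides logarithmic factors.

\subsection{Moreau regularization}

Let $g$ be convex and $G$-Lipschitz. Its envelope $g_\lambda(x):=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$ is convex and has a $\lambda^{-1}$-Lipschitz gradient \citep[Chapter~12]{BC}. This gradient is a subgradient of $g$ at the minimizer, and $g(y)\ge g(x)-G|x-y|$. Hence
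\begin{equation}\label{eq:moreau}
 |\nabla g_\lambda|\le G,\qquad 0\le g-g_\lambda\le G^2\lambda/2 .
\end{equation}

\subsection{The Langevin semigroup}\label{sec:semigroup}

In this subsection $U_\lambda$ is a smooth potential with $\hess\succeq mI$ whose derivatives of order two and higher are bounded. Let $b:=\nabla U_\lambda$ and $\pi_\lambda\propto e^{-U_\lambda}$. The diffusion
\[
 \mathrm dX_t=-b(X_t)\dd t+\sqrt2\dd B_t,\qquad X_0\sim\pi_\lambda,
\]
is stationary and reversible. We use the following standard facts \citep[Sections~3.2, 4.7 and~4.8]{BGL}. Its semigroup is $P_t=e^{-tA}$, where the self-adjoint operator $A\ge0$ is the closure of $-\Delta+b\cdot\nabla$ on $C_c^\infty$. The form of $A$ is $\ip{\nabla v}{\nabla w}$ with domain $H^1$, in which $C_c^\infty$ is dense. For $\phi\in H^1\cap L_0^2$ and smooth Lipschitz $v$, the global and local Poincar\'e inequalities are
\begin{equation}\label{eq:poincare}
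 \sqrt m\,\norm\phi\le\norm{\nabla\phi},\qquad
 \Var\bigl(v(X_t)\mid X_0\bigr)\le2t\,\E\bigl[|\nabla v(X_t)|^2\mid X_0\bigr].
\end{equation}
In particular, $I-P_h$ is invertible on $L^2_0$. It\^o's formula gives
\begin{equation}\label{eq:ito}
 \psi(X_h)=P_h\psi(X_0)+\sqrt2\int_0^h\nabla P_{h-t}\psi(X_t)\cdot\mathrm dB_t
\end{equation}
for $\psi\in C_c^\infty$, and hence for all $\psi\in L^2$ by the It\^o isometry.

For a vector field $V\in H^1$, define the Bochner energy
\[
 \en(V)^2:=\norm{\nabla V}^2+\ip V{\hess V}.
\]
If $\psi$ is in the domain of $A$, then $\nabla\psi\in H^1$ and
\begin{align}
 \en(\nabla\psi)&=\norm{A\psi},\label{eq:bochner}\\
 \ip{\nabla W}{\nabla^2\psi}+\ip W{\hess\nabla\psi}&=\ip W{\nabla A\psi}
 \qquad\text{whenever }W,\,A\psi\in H^1.\label{eq:polarized}
\end{align}
Indeed, for $W,\psi\in C_c^\infty$ the rule $\nabla A\psi=A\nabla\psi+\hess\nabla\psi$ gives \eqref{eq:polarized}, and the choice $W=\nabla\psi$ gives \eqref{eq:bochner}. Write the right side of \eqref{eq:polarized} as $\ip{b\cdot W-\Div W}{A\psi}$. Both identities then extend in $\psi$ by closure, and \eqref{eq:polarized} extends in $W$ by density.

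Finally, for $v\in L^2$ put
\[
 J_tv:=\int_0^tP_sv\dd s,\qquad
 S_t(v)^2:=\ip v{(I-P_t)v}=\tfrac12\norm{v(X_t)-v(X_0)}^2 .
\]
Then $AJ_tv=(I-P_t)v$. Since $1-e^{-z}\le\min\{1,z\}$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
 \norm{AJ_tv}\le S_t(v),\qquad
 \norm{\nabla J_tv}\le\sqrt t\,S_t(v),\qquad
 S_t(v)\le\sqrt t\,\norm{\nabla v}\quad(v\in H^1).
\end{equation}

\subsection{Transport inequalities}

Let $\pi_\lambda$ be $m$-strongly log-concave. If $u\in L^2$ is a probability density relative to $\pi_\lambda$, then $u\pi_\lambda\in\mathcal P_2$ by Cauchy--Schwarz, and \citet[Theorem~1]{Peyre} gives
\begin{equation}\label{eq:peyre}
 W_2(u\pi_\lambda,\pi_\lambda)\le2\sup\bigl\{|\ip u\phi|:\ \phi\in H^1\cap L^2_0,\ \norm{\nabla\phi}\le1\bigr\}.
\end{equation}
For the Moreau bias we also use Talagrand's inequality $mW_2^2(\nu,\pi_\lambda)\le2\KL(\nu\Vert\pi_\lambda)$, valid for all $\nu\in\mathcal P_2$ \citep{OV}.

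\section{Moreau--Yosida Unadjusted Langevin Sampling}\label{sec:myula}

\subsection{Problem formulation and assumptions}

The hypotheses are those of \citep{NearLinear}.

\begin{assumption}[Smooth component]\label{ass:f}
We have $f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$, where $0<m\le L_f<\infty$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
For some $G>0$, $g$ is a convex $G$-Lipschitz function on $\R^d$.
\end{assumption}

Set $U_\lambda:=f+g_\lambda$ and $b:=\nabla U_\lambda$. Let $Q_{\lambda,h}$ be the kernel of \eqref{eq:MYULA}, and let $\mu_N:=\mu_0Q_{\lambda,h}^N$. The number $R$ in \eqref{eq:R} solves $R^2=\tau_f+GR$. Therefore
\begin{equation}\label{eq:R-bounds}
 G\le R,\qquad m\le|\nabla^2f|\le\Delta f\le\tau_f\le R^2,\qquad R^2\le2\tau_f+G^2\le2R^2 .
\end{equation}

\begin{proposition}[Contraction]\label{prop:contraction}
If $h(R^2+\lambda^{-1})\le1$, then $Q_{\lambda,h}$ is a $(1-mh)$-contraction of $(\mathcal P_2,W_2)$. In particular, it has exactly one invariant law $\inv$ in $\mathcal P_2$.
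\end{proposition}
\begin{proof}
The Lipschitz map $x\mapsto x-hb(x)$ has derivative between $0$ and $(1-mh)I$ almost everywhere, so it is $(1-mh)$-Lipschitz. Drive two copies of \eqref{eq:MYULA} by the same noise and apply Banach's fixed-point theorem.
\end{proof}

\subsection{Main results}

\begin{theorem}[Bias at fixed smoothing]\label{thm:bias}
There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, and let $\lambda,h>0$ satisfy
\begin{equation}\label{eq:step}
 h\bigl(\ell R^2+\lambda^{-1}\bigr)\le c_0 .
\end{equation}
Then the invariant law $\inv\in\mathcal P_2$ exists, is unique, and satisfies
\[
 \sqrt m\,W_2(\inv,\pi_\lambda)\le C_0hR^2 .
\]
\end{theorem}

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, and put $c_1:=\min\{c_0,1/(4C_0)\}$. Given $0<\varepsilon\le1$ and $\mu_0\in\mathcal P_2$, take
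\[
 \lambda=\frac\varepsilon{G^2},\qquad
 0<h\le h_*:=\frac{c_1}{R^2(\ell+\varepsilon^{-1})},\qquad
 N\ge\frac2{mh}\log\Bigl(2+\frac{\sqrt m\,W_2(\mu_0,\pi)}\varepsilon\Bigr).
\]
Then $\sqrt m\,W_2(\mu_N,\pi)\le\varepsilon$. With $h=h_*$, it suffices to run $N=\widetilde O\bigl((\tau_f+G^2)/(m\varepsilon)\bigr)$ iterations.
\end{theorem}

\begin{remark}[Recovery of the theorems of Xin and Zhang]\label{rem:comparison}
Suppose that the hypothesis of \eqref{eq:XZ} holds with $c\le c_0$. Then $hR^2\le1$, so $1\le\ell\le\ell_{h,\lambda}$ and \eqref{eq:step} holds. Thus Theorem~\ref{thm:bias} implies \eqref{eq:XZ}.

The complexity theorem \citep[Theorem~3.5]{NearLinear} is the conclusion of Theorem~\ref{thm:complexity} for the particular step size
\[
 h_\varepsilon=\frac c{\ell_\varepsilon^2}\Bigl[\frac{L_f\tau_f}m+\frac{L_fR}{\sqrt m}+\frac{R^2+G^3R/m}\varepsilon\Bigr]^{-1},
 \qquad
 \ell_\varepsilon=1+\log\Bigl(e+\frac{L_f+\tau_f+G^2}m+\frac1\varepsilon\Bigr).
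\]
By \eqref{eq:R-bounds}, $\ell\le2\ell_\varepsilon$. Hence $h_\varepsilon\le c\varepsilon/(\ell_\varepsilon R^2)\le h_*$ when $c\le c_1/3$, and that theorem follows too.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

We first reduce Theorem~\ref{thm:bias} to smooth potentials. Its proof uses only the bounds
\[
 \nabla^2f\succeq mI,\qquad\Delta f\le\tau_f,\qquad|\nabla g_\lambda|\le G,\qquad0\preceq\nabla^2g_\lambda\preceq\lambda^{-1}I .
\]
Mollifying $f$ and $g_\lambda$ preserves these bounds and changes $b$ uniformly by at most $\sigma$, where $\sigma>0$ is as small as we wish. Couple the original and mollified dynamics synchronously. Their distance $D$ obeys $\dot D\le-mD+\sigma$ for the diffusions and $D_{k+1}\le(1-mh)D_k+h\sigma$ for the chains. So $\pi_\lambda$ and $\inv$ each move by at most $\sigma/m$ in $W_2$.

Except in Section~\ref{sec:complexity-proof}, we may therefore work in the setting of Section~\ref{sec:semigroup}. We put
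\begin{equation}\label{eq:eta}
 \eta:=R\sqrt h\qquad\text{and assume}\qquad\ell\eta^2\le1/44,
\end{equation}
which follows from \eqref{eq:step} when $c_0\le1/44$. The constants $C$ below do not depend on $c_0$.

\subsection{The analytic estimates}

For $0\le t\le h$, consider the drift increment along the stationary diffusion and its two parts:
\[
 \delta_t:=b(X_t)-b(X_0),\qquad
 \delta^f_t:=\nabla f(X_t)-\nabla f(X_0),\qquad
 \delta^g_t:=\nabla g_\lambda(X_t)-\nabla g_\lambda(X_0).
\]
Only $\delta^f_t$ can be unbounded. We truncate it by setting
\[
 \theta_t:=\delta^g_t+\delta^f_t\,\mathbf 1\{|\delta^f_t|\le R\},\qquad\text{so that}\qquad|\theta_t|\le3R .
\]

\begin{lemma}[Weighted curvature]\label{lem:trace}
Every function or vector field $W\in H^1$ satisfies
\[
 \int\Delta U_\lambda\,|W|^2\dd\pi_\lambda\le2R^2\norm W^2+4R\norm W\,\norm{\nabla W}.
\]
In particular, $\norm b^2=\int\Delta U_\lambda\dd\pi_\lambda\le2R^2$.
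\end{lemma}

\begin{lemma}[Truncation error]\label{lem:tail}
For $0\le t\le h$, we have $\norm{\delta_t-\theta_t}_4\le C\sqrt m\,\eta^2$.
\end{lemma}

\begin{lemma}[Directional drift increments]\label{lem:direction}
For $0\le t\le h$ and every vector field $V\in H^1$,
\[
 \norm{\theta_t\cdot V(X_t)}\le C\eta^{1/2}\,\en(V).
\]
\end{lemma}

The proofs are in Section~\ref{sec:estimates}. The constant coordinate fields satisfy $\sum_i\en(e_i)^2=\int\Delta U_\lambda\dd\pi_\lambda\le2R^2$. Applying Lemma~\ref{lem:direction} to them, and then using Lemma~\ref{lem:tail} with $\sqrt m\le R$, we obtain
\begin{equation}\label{eq:increment}
 \norm{\theta_t}+\norm{\delta_t}\le CR\,\eta^{1/2}.
\end{equation}

\subsection{The one-step residual}

For $\phi\in L^2_0$, define
\begin{equation}\label{eq:Xi}
 \psi:=(I-P_h)^{-1}\phi,\qquad
 \Xi_\phi:=\int_0^h\theta_t\cdot\nabla P_{h-t}\psi(X_t)\dd t .
\end{equation}

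\begin{proposition}[Residual bounds]\label{prop:residual}
The linear map $\phi\mapsto\Xi_\phi$ satisfies
\begin{align}
 \norm{\Xi_\phi}&\le C\eta^{1/2}\norm\phi,\label{eq:Xi-1}\\
 |\E\,\Xi_\phi|&\le C\eta^{3/2}\norm\phi,\label{eq:Xi-2}\\
 |\E\,\Xi_\phi|&\le C\eta^2m^{-1/2}\norm{\nabla\phi}\qquad\text{if also }\phi\in H^1.\label{eq:Xi-3}
\end{align}
\end{proposition}

\begin{proof}
Since $\psi=\phi+P_h\psi$, we can write $P_{h-t}\psi=P_{h-t}\phi+\psi_t$ with $\psi_t:=P_{2h-t}\psi$. Split $\Xi_\phi=\Xi'+\Xi''$ accordingly. For \eqref{eq:Xi-3}, note that both $hR\norm{\nabla\phi}$ and $\eta^2\norm\phi$ are at most $\eta^2m^{-1/2}\norm{\nabla\phi}$.

\emph{The term $\Xi'$.}
The spectral theorem gives $\norm{\nabla P_s\phi}\le\min\{s^{-1/2}\norm\phi,\norm{\nabla\phi}\}$. Using $|\theta_t|\le3R$ for the first and third bounds below, and \eqref{eq:increment} for the second, we get
\[
 \norm{\Xi'}\le6\eta\norm\phi,\qquad
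 |\E\,\Xi'|\le C\eta^{3/2}\norm\phi,\qquad
 |\E\,\Xi'|\le3hR\norm{\nabla\phi}.
\]

\emph{The norm of $\Xi''$.}
We have $hA\psi_t=P_{h-t}\,\beta(hA)\phi$, where $\beta(z)=z/(e^z-1)\in[0,1]$. Hence, by \eqref{eq:bochner},
\begin{equation}\label{eq:psi}
 h\,\en(\nabla\psi_t)\le\norm\phi,\qquad h\norm{\nabla A\psi_t}\le\norm{\nabla\phi}.
\end{equation}
Lemma~\ref{lem:direction} now gives $\norm{\Xi''}\le C\eta^{1/2}\norm\phi$, which proves \eqref{eq:Xi-1}.

\emph{The mean of $\Xi''$.}
Since $\sqrt m\norm{\nabla\psi_t}\le\en(\nabla\psi_t)$, Lemma~\ref{lem:tail} and \eqref{eq:psi} show that replacing $\theta_t$ by $\delta_t$ changes $\E\,\Xi''$ by at most $C\eta^2\norm\phi$. It remains to bound $\int_0^ha_t\dd t$, where, by reversibility,
\[
 a_t:=\E[\delta_t\cdot\nabla\psi_t(X_t)]=\ip{(I-P_t)b}{\nabla\psi_t}=\ip{\nabla J_tb}{\nabla^2\psi_t}.
\]
By \eqref{eq:spectral} and \eqref{eq:increment}, $\norm{\nabla J_tb}\le\sqrt h\norm{\delta_t}\le C\eta^{3/2}$. So \eqref{eq:psi} gives $h|a_t|\le C\eta^{3/2}\norm\phi$, and \eqref{eq:Xi-2} follows.

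For \eqref{eq:Xi-3}, apply \eqref{eq:polarized} with $W=J_tb$. Cauchy--Schwarz, the bound $0\preceq\hess\preceq(\Delta U_\lambda)I$ and \eqref{eq:psi} give
\[
 h|a_t|\le\norm{J_tb}\,\norm{\nabla\phi}
 +\Bigl(\int\Delta U_\lambda\,|J_tb|^2\dd\pi_\lambda\Bigr)^{1/2}\norm\phi .
\]
Here $\norm{J_tb}\le h\norm b\le\sqrt2\,hR$. The two parts of $J_tb$ satisfy
\[
 |J_t\nabla g_\lambda|\le hR,\qquad
 \norm{J_t\nabla f}\le h(\norm b+G)\le3hR,\qquad
 \norm{\nabla J_t\nabla f}\le h\norm{\nabla^2f}\le hR^2,
\]
where the last bound uses \eqref{eq:spectral}. Lemma~\ref{lem:trace}, applied with $W=1$ and with $W=J_t\nabla f$, therefore bounds the integral by $Ch^2R^4=C\eta^4$. Thus $h|a_t|\le\sqrt2\,hR\norm{\nabla\phi}+C\eta^2\norm\phi$, which proves \eqref{eq:Xi-3}.
\end{proof}

\subsection{Proof of the fixed-smoothing theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Proposition~\ref{prop:contraction} gives existence and uniqueness of $\inv$. We construct a law $\nu$ that is close to both $\pi_\lambda$ and $\inv$.

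\emph{The Girsanov weight.}
Define the martingale
\[
 Z_t:=\exp\Bigl(\frac1{\sqrt2}\int_0^t\theta_s\cdot\mathrm dB_s-\frac14\int_0^t|\theta_s|^2\dd s\Bigr),
 \qquad Z:=Z_h .
\]
Because $|\theta_s|\le3R$, we have $\E[Z\mid X_0]=1$ and $\E[Z^2\mid X_0]\le e^{9\eta^2/2}\le2$. The It\^o isometry and \eqref{eq:increment} give
\[
 \norm{Z-1}^2=\frac12\int_0^h\norm{Z_t\theta_t}^2\dd t
 \le\int_0^h\bigl(\norm{\theta_t}^2+9R^2\norm{Z_t-1}^2\bigr)\dd t
 \le C\eta^3+9\eta^2\norm{Z-1}^2 .
\]
Since $9\eta^2\le1/2$, we conclude that
\begin{equation}\label{eq:Z}
 \norm{Z-1}\le C\eta^{3/2},\qquad\norm{v(X_0)Z}\le\sqrt2\,\norm v\quad(v\in L^2).
\end{equation}

\emph{The stationarity equation.}
Define a bounded operator $K$ on $L^2$ by
\[
 (Ku)(X_h):=\E[u(X_0)Z\mid X_h].
\]
It preserves positivity and $\pi_\lambda$-integrals. Let $\phi$ and $\psi$ be as in \eqref{eq:Xi}. The covariation of $(Z_t)$ with the martingale in \eqref{eq:ito} is $\int_0^hZ_t\,\theta_t\cdot\nabla P_{h-t}\psi(X_t)\dd t$. Both martingales are square integrable, and $Z_t$ may be replaced by $Z$ under $\E[\,\cdot\mid X_0]$. Hence
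\[
 \E[Z\psi(X_h)\mid X_0]=P_h\psi(X_0)+\E[Z\,\Xi_\phi\mid X_0].
\]
Multiplying by $u(X_0)$ and taking expectations gives $\ip{u-Ku}\psi=\ip u\phi-\E[u(X_0)Z\,\Xi_\phi]$. Now $u-Ku\in L^2_0$, and $\psi$ ranges over all of $L^2_0$. So $Ku=u$ if and only if
\begin{equation}\label{eq:stationary}
 \ip u\phi=\E[u(X_0)Z\,\Xi_\phi]\qquad\text{for all }\phi\in L^2_0 .
\end{equation}

\emph{Solution by contraction.}
Define $T\colon L^2_0\to L^2_0$ by $\ip{Tv}\phi=\E[(1+v(X_0))Z\,\Xi_\phi]$. By \eqref{eq:Xi-1}, \eqref{eq:Xi-2} and \eqref{eq:Z}, this map is well defined and
\[
 \norm{Tv-Tv'}\le C\eta^{1/2}\norm{v-v'},\qquad
 \norm{T0}\le\sup_{\norm\phi\le1}\bigl(|\E\,\Xi_\phi|+\norm{Z-1}\,\norm{\Xi_\phi}\bigr)\le C\eta^{3/2}.
\]
Choose $c_0$ so small that $T$ is a $\frac12$-contraction. Its fixed point $v$ satisfies $\norm v\le2\norm{T0}$, and $u:=1+v$ is the only solution of $Ku=u$ in $L^2$ with integral one. Moreover $|u|\le K|u|$, and the two sides have the same integral, so $K|u|=|u|$. Uniqueness forces $u=|u|/\int|u|\dd\pi_\lambda\ge0$. Thus $\nu:=u\pi_\lambda$ is a probability measure. By \eqref{eq:Z}, the weight $w:=u(X_0)Z$ satisfies
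\begin{equation}\label{eq:w}
 \norm{w-1}\le\sqrt2\,\norm v+\norm{Z-1}\le C\eta^{3/2}.
\end{equation}

\emph{The distance from $\nu$ to $\pi_\lambda$.}
Let $\phi\in H^1\cap L^2_0$. Insert \eqref{eq:w}, \eqref{eq:Xi-1} and \eqref{eq:Xi-3} into \eqref{eq:stationary}, and use \eqref{eq:poincare}:
\[
 |\ip u\phi|\le|\E\,\Xi_\phi|+\norm{w-1}\,\norm{\Xi_\phi}\le C\eta^2m^{-1/2}\norm{\nabla\phi}.
\]
By \eqref{eq:peyre},
\begin{equation}\label{eq:nu-pi}
 \sqrt m\,W_2(\nu,\pi_\lambda)\le C\eta^2 .
\end{equation}

\emph{The distance from $\nu$ to $\inv$.}
Under the probability measure $w\Pp$, the point $X_0$ has law $\nu$, and so does $X_h$, because $Ku=u$. By Girsanov's theorem, $\widetilde B_t:=B_t-2^{-1/2}\int_0^t\theta_s\dd s$ is, under this measure, a Brownian motion independent of $X_0$. The diffusion equation reads
\[
 X_h=\bigl[X_0-hb(X_0)+\sqrt2\,\widetilde B_h\bigr]-\int_0^h(\delta_t-\theta_t)\dd t,
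\]
and the bracket has law $\nu Q_{\lambda,h}$. Cauchy--Schwarz, \eqref{eq:w} and Lemma~\ref{lem:tail} give
\[
 W_2(\nu,\nu Q_{\lambda,h})\le\int_0^h\bigl(\E[w\,|\delta_t-\theta_t|^2]\bigr)^{1/2}\dd t
 \le\norm w^{1/2}\int_0^h\norm{\delta_t-\theta_t}_4\dd t\le Ch\sqrt m\,\eta^2 .
\]
By Proposition~\ref{prop:contraction}, $W_2(\nu,\inv)\le W_2(\nu,\nu Q_{\lambda,h})+(1-mh)W_2(\nu,\inv)$. Therefore $\sqrt m\,W_2(\nu,\inv)\le C\eta^2$. Adding \eqref{eq:nu-pi} completes the proof, since $\eta^2=hR^2$.
\end{proof}

\subsection{Proof of the end-to-end complexity theorem}\label{sec:complexity-proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
We first rederive the Moreau bias bound of \citep[Proposition~5.9]{ActiveTrace}. Hoeffding's lemma states that $\log\E e^{Y-\E Y}\le a^2/8$ whenever $0\le Y\le a$. Applied under $\pi$ to $Y=g-g_\lambda$, together with \eqref{eq:moreau}, it gives
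\[
 \KL(\pi\Vert\pi_\lambda)=\log\E_\pi e^{Y-\E_\pi Y}\le(G^2\lambda)^2/32 .
\]
By Talagrand's inequality, $\sqrt m\,W_2(\pi,\pi_\lambda)\le G^2\lambda/4=\varepsilon/4$.

Since $\lambda^{-1}\le R^2/\varepsilon$, the condition $h\le h_*$ implies both \eqref{eq:step} and $C_0hR^2\le\varepsilon/4$. Theorem~\ref{thm:bias} then gives $\sqrt m\,W_2(\inv,\pi)\le\varepsilon/2$. Put $a:=\sqrt m\,W_2(\mu_0,\pi)/\varepsilon$. By Proposition~\ref{prop:contraction} and the choice of $N$,
\[
 \sqrt m\,W_2(\mu_N,\pi)\le e^{-mhN}\Bigl(a+\frac12\Bigr)\varepsilon+\frac\varepsilon2
 \le\frac{a+1/2}{(2+a)^2}\,\varepsilon+\frac\varepsilon2\le\varepsilon .\qedhere
\]
\end{proof}

\section{Curvature and Drift-Increment Estimates}\label{sec:estimates}

It remains to prove Lemmas~\ref{lem:trace}--\ref{lem:direction}. The potentials are smooth, \eqref{eq:eta} is in force, and $0\le t\le h$.

\subsection{Weighted curvature}

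\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Since $\Delta U_\lambda$ is bounded, it suffices to treat a scalar $v\in C_c^\infty$. The general case follows by density and by summing over components with Cauchy--Schwarz. Put $E:=\int\Delta U_\lambda\,v^2\dd\pi_\lambda$. Integration by parts gives
\[
 E=\ip{vb}{vb-2\nabla v},\qquad
 \int\Delta g_\lambda\,v^2\dd\pi_\lambda=\ip{v\nabla g_\lambda}{vb-2\nabla v}.
\]
The first identity says that $\norm{vb-\nabla v}^2=E+\norm{\nabla v}^2$, so $\norm{vb-2\nabla v}\le\sqrt E+2\norm{\nabla v}$. The second identity and $\Delta f\le\tau_f$ then yield
\[
 E\le\tau_f\norm v^2+G\norm v\bigl(\sqrt E+2\norm{\nabla v}\bigr)
 \le\frac E2+\Bigl(\tau_f+\frac{G^2}2\Bigr)\norm v^2+2G\norm v\,\norm{\nabla v}.
\]
Rearrange and use \eqref{eq:R-bounds}. The last assertion of the lemma is the case $v=1$, for which the first identity holds because $\pi_\lambda$ has Gaussian tails.
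\end{proof}

\subsection{The truncation error}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By It\^o's formula,
\[
 M_t:=\delta^f_t+\int_0^t(A\nabla f)(X_s)\dd s=\sqrt2\int_0^t\nabla^2f(X_s)\dd B_s .
\]
Reversing the path on $[0,t]$ preserves its law, fixes the time integral, and changes the sign of $\delta_t^f$. So $M_t-2\delta^f_t$ has the same law as $M_t$, and $\norm{\delta^f_t}_p\le\norm{M_t}_p$.

Let $p\ge4$. Since $|\nabla^2f|\le R^2$, It\^o's formula and H\"older's inequality give
\[
 \frac{\mathrm d}{\mathrm dt}\E|M_t|^p\le p(p-1)R^4\bigl(\E|M_t|^p\bigr)^{1-2/p}.
\]
Hence $\norm{M_t}_p^2\le2pR^4t\le2p\eta^2R^2$, and
\[
 \E|\delta_t-\theta_t|^4=\E\bigl[|\delta^f_t|^4\,\mathbf 1\{|\delta^f_t|>R\}\bigr]
 \le R^{4-p}\,\E|\delta^f_t|^p\le R^4(2p\eta^2)^{p/2}.
\]
Take $p=1/(2e\eta^2)$, which exceeds $4$ by \eqref{eq:eta}. Then $\norm{\delta_t-\theta_t}_4\le Re^{-p/8}\le Rq^2$, where $q:=e^{-1/(88\eta^2)}$. Finally, $q\le88\eta^2$, and \eqref{eq:eta} also gives $q\le e^{-\ell/2}\le\sqrt m/R$. Thus $Rq^2\le88\sqrt m\,\eta^2$.
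\end{proof}

\subsection{Directional drift increments}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
By homogeneity, assume $\en(V)=1$.

\emph{The Moreau component.}
Let $F:=\nabla g_\lambda\cdot V\in H^1$ and $S:=S_t(F)$. We have
\[
 \delta^g_t\cdot V(X_t)=F(X_t)-F(X_0)-\nabla g_\lambda(X_0)\cdot\bigl(V(X_t)-V(X_0)\bigr),
\]
so \eqref{eq:spectral} gives $\norm{\delta^g_t\cdot V(X_t)}\le\sqrt2\,(S+\eta)$. To bound $S$, put $W:=\nabla J_tF$. By \eqref{eq:spectral} and \eqref{eq:bochner},
\[
 \norm W\le\sqrt h\,S,\qquad\norm{\nabla W}\le\norm{AJ_tF}\le S .
\]
Lemma~\ref{lem:trace} then gives
\[
 \ip W{\nabla^2g_\lambda W}\le\int\Delta U_\lambda\,|W|^2\dd\pi_\lambda\le(2\eta^2+4\eta)S^2\le6\eta S^2 .
\]
Also $\ip V{\nabla^2g_\lambda V}\le1$ and $\norm{\nabla V}\le1$. The product rule for $\nabla F$ and Cauchy--Schwarz now show that
\[
 S^2=\ip F{AJ_tF}=\ip{\nabla F}W
 \le\ip{\nabla^2g_\lambda V}W+G\norm{\nabla V}\,\norm W
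 \le\bigl(\sqrt{6\eta}+\eta\bigr)S .
\]
Hence $\norm{\delta^g_t\cdot V(X_t)}\le C\eta^{1/2}$.

\emph{The smooth component.}
We freeze $V$ at the midpoint $Y:=X_{t/2}$. By \eqref{eq:spectral}, $\norm{V(X_t)-V(Y)}\le\sqrt h$, and therefore
\[
 \bigl\lVert\mathbf 1\{|\delta^f_t|\le R\}\,\delta^f_t\cdot V(X_t)\bigr\rVert\le\eta+\norm{\delta^f_t\cdot V(Y)}.
\]
Given $Y$, the points $X_0$ and $X_t$ are independent and have the same law, by the Markov property and reversibility. The local Poincar\'e inequality in \eqref{eq:poincare}, at time $t/2$, thus gives
\[
 \norm{\delta^f_t\cdot V(Y)}^2=2\,\E\Var\bigl(\nabla f(X_t)\cdot V(Y)\mid Y\bigr)
 \le2t\,\norm{\nabla^2f(X_t)V(Y)}^2 .
\]
Since $0\preceq\nabla^2f\preceq R^2I$,
\[
 \norm{\nabla^2f(X_t)V(Y)}\le R\,\ip V{\nabla^2f\,V}^{1/2}+R^2\norm{V(X_t)-V(Y)}\le R+R\eta\le2R .
\]
The smooth component therefore contributes at most $(1+2\sqrt2)\eta$. Adding the two components proves the lemma.
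\end{proof}

\section{Conclusion}

The first-order bias of MYULA follows from one stationarity equation in $L^2(\pi_\lambda)$, used once to construct a density and once to estimate it in a negative Sobolev norm. The size of $\lambda^{-1}$ enters only through the contraction of the Euler step. This recovers the theorems of \citep{NearLinear}, removes the logarithms from the bias, and gives the iteration bound $\widetilde O((\tau_f+G^2)/(m\varepsilon))$.

\phantomsection
\end{document}
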